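# Scheduling Short Jobs with Discrete Earliness and Tardiness: A Polynomial-Time Approximation Scheme at Speed 1+ε

Claude

*Autonomous unpublished manuscript*

This paper studies the single machine problem of Harhalakis, Nagi and Proth. The horizon is divided into periods, no job is longer than a period, and each job pays a weighted penalty for every period by which it is early or tardy. We show that the optimal cost cannot be approximated within any exponential factor unless P = NP. We then prove that an arbitrarily small increase in machine speed removes this obstacle. For every fixed ε > 0, a deterministic algorithm, polynomial in the input size and the number of periods, finds a nonpreemptive schedule at speed 1+ε that costs at most 1+ε times the optimum at speed 1. The due-dates and the two weights of each job are arbitrary. No extra speed is needed if the number of distinct processing times is fixed. The scheme at speed 1+ε extends to job shops with fixed numbers of machines and of operations per job, provided that no operation is longer than a period and the operation times within each job differ by at most a fixed factor.

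Key words : Production/Scheduling, Early/Tardy Problem, Approximation Scheme, Speed Augmentation, Dynamic Programming, Job Shop.

## 1 Introduction

When goods are shipped and stock is valued at regular dates, the cost of a job depends only on the period in which it is completed. Harhalakis *et al* (1992) modelled this by staircase Earliness and Tardiness (E/T) penalties. They proved the single machine problem NP-hard and solved small instances by branch and bound. They closed with two hopes: to solve larger problems, and to treat job shops. We ask how close to the optimum one can come in polynomial time, keeping their assumption that weights and processing times are unrelated.

For the continuous-time E/T problem, Garey *et al* (1988) prove NP-hardness with unit weights. Müller-Hannemann and Sonnikow (2009) rule out constant-factor approximation with general weights. Kovalyov and Kubiak (1999) give an approximation scheme for symmetric weights and one unrestrictive common due-date. Hall *et al* (2001) and Detienne *et al* (2012) study fixed delivery dates and step costs for regular criteria, under which finishing earlier never hurts.

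A standard response to inapproximability is to give the algorithm a slightly faster machine (Kalyanasundaram and Pruhs 2000). At speed 1+ε, Höhn *et al* (2018) handle general nondecreasing costs without release dates in polynomial time. Im *et al* (2015) handle several nonpreemptive problems with release dates in quasi-polynomial time. With preemption and no extra speed, Armbruster *et al* (2023, 2025) obtain a polynomial scheme for weighted flow time and a quasi-polynomial one for weighted tardiness. None of these results lets a job choose between an earliness penalty and a tardiness penalty. We know of no earlier polynomial-time guarantee for the discrete E/T problem at speeds close to 1.

Our main result (Theorem 4) is a polynomial-time approximation scheme at speed 1+ε, for jobs no longer than a period. Rounding the data leaves a constant number of processing times but logarithmically many weights. A direct dynamic program must count the jobs of each weight that cross a period boundary, and so takes quasi-polynomial time. The counts cannot simply be rounded, because a single extra job may find no idle interval long enough to hold it.

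We keep the total count exact, and shorten the individual counts by raising the weights of a few jobs. This can be afforded only a few times per job. An interchange argument shows that each group of jobs needs counting only in intervals that contain one of a few critical dates. We therefore divide the horizon recursively at weighted medians of these dates. Most groups soon drop out of the counts, and the few that remain can be given more digits. Short encodings of slowly varying sequences are familiar from work on weighted flow time (Batra *et al* 2018, Feige *et al* 2019). The treatment of two-sided penalties and the choice of the cuts are, to our knowledge, new.

Section 2 formulates the problem, and section 3 shows that extra speed is necessary. Section 4 contains two preliminary results. Section 5 introduces a network problem, for which section 6 develops the algorithm. Section 7 derives the schemes for one machine and for job shops, and section 8 concludes.

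## 2 Problem Formulation

The horizon has $z$ periods. Period $k$ is the interval $(\partial_{k-1},\partial_k]$ of length $\Delta_k$, with $\partial_0=0$. All later time forms period $z+1$. The periods are listed in the input, so running times may depend polynomially on $z$. All data are rational.

There are $N$ jobs, available at time 0. Job $i$ has a processing time $t_i>0$, a due period $d_i\le z$, an earliness weight $w_i^+\ge0$ and a tardiness weight $w_i^-\ge0$. Preemption is forbidden and idle time is allowed. Let $x_i$ be the period in which job $i$ is completed. Problem *P1* is to find a schedule $S$ that minimizes

$$\mathrm{Cost}(S)=\sum_i \Big(w_i^+(d_i-x_i)^+ + w_i^-(x_i-d_i)^+\Big). \tag{2.1}$$

We write OPT for the minimum.

At speed $s$, job $i$ takes time $t_i/s$, and the periods and penalties are unchanged. Equivalently, the processing times are unchanged and every period is $s$ times longer. OPT always refers to speed 1. A job that is shorter than the time reserved for it is run at the end of that time, which preserves its completion period.

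## 3 Hardness of Approximation

**Theorem 1:**
Let $q$ be a polynomial. Unless P = NP, no polynomial-time algorithm approximates *P1* at speed 1 within a factor $2^{q(N)}$. This holds even with three periods of equal length $\Delta$, positive weights, and $t_i<\Delta$ for all $i$.

Proof :

Take a PARTITION instance of $n$ positive integers with sum $2A$, and put $\Delta=2A+1$. Each integer becomes an *item*, a job of that length due in period 3. Add a job of length 2 due in period 1, three *blockers* of length $A$ due in period 2, and a job of length $A+1$ due in period 3. The items have earliness weight 1. All other weights equal an integer $W>2n\,2^{q(N)}$.

If a partition exists, run the following without idle time: the job of length 2, one half of the items, the blockers, the other half, and the job of length $A+1$. This costs at most $2n$.

Conversely, suppose a schedule costs less than $W$. Then the five added jobs are on time and no item is tardy. Let the first blocker end at time $C$. We have $C>\Delta$ and $C+2A\le2\Delta$. Less than one time unit is free between the blockers, so no job lies between them.

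The jobs before the blockers have total length at most $C-A\le A+2$. Those after them have total length at most $3\Delta-C-2A<2A+2$. Subtracting the added jobs leaves at most $A$ for the items on each side, which gives a partition. An algorithm with the stated ratio would therefore decide PARTITION.

Q.E.D.

## 4 Preliminary Results

Fix an assignment of jobs to completion periods. Let $P_k$ be the total and $B_k$ the largest processing time in period $k$, both zero if the period is empty. Define

$$h_z=0,\qquad h_{k-1}=(P_k+h_k-\Delta_k)^+ ;\quad k=z,\dots,1. \tag{4.1}$$

The next lemma is a backward version of the feasibility test of Harhalakis *et al* (1992).

**Lemma 1:**
The assignment is realized by a schedule if and only if $h_0=0$ and

$$P_k-B_k+h_k<\Delta_k\quad\text{for every nonempty period } k\le z. \tag{4.2}$$

In particular, feasibility is preserved if each $P_k$ and each $P_k-B_k$ grows by at most $\lambda$, each $\Delta_k$ grows by at least $\lambda$, and empty periods stay empty.

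Proof :

If the conditions hold, run the jobs of period $k$ consecutively, longest first, ending at $\partial_k-h_k$. By (4.1) these blocks do not overlap, and none starts before 0. By (4.2) every job ends in its own period. The jobs of period $z+1$ follow after $\partial_z$.

Conversely, take a schedule and add a dummy job ending at time 0, in period 0. We show by downward induction that all jobs of periods up to $k$ end by $\partial_k-h_k$. This is clear for $k=z$. Given it for $k$, the first job of period $k$, if there is one, ends by $\partial_k-h_k-(P_k-B_k)$. This proves (4.2). The jobs of earlier periods end by $\min(\partial_{k-1},\partial_k-h_k-P_k)=\partial_{k-1}-h_{k-1}$. The dummy job then gives $h_0=0$.

The last assertion holds because no $h_k$ increases.

Q.E.D.

The second lemma is the rounding of Shmoys and Tardos (1993).

**Lemma 2:**
Let jobs of given sizes be assigned fractionally to periods, with arbitrary assignment costs. In polynomial time one can find an integral assignment of no greater cost that uses only job-period pairs with a positive fraction. In each period, after removal of at most one job, its total size is at most the fractional total.

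Proof :

For each period, pour its fractions into buckets of capacity 1, in nonincreasing order of job size. This gives a fractional matching of all jobs to buckets. Take an integral matching of no greater cost in its support. A job matched to any bucket except the first is no larger than the mean size in the preceding bucket, which is full. Summing over the buckets gives the bound.

Q.E.D.

## 5 A Network Formulation

Problem *P2* has $Z$ periods and $n$ *units*. Each unit $j$ has one of $K$ *types*, a due period $d_j$, and its own weights $w_j^+,w_j^-\ge0$.

We are also given a network with node layers $V_0,\dots,V_Z$. Every arc joins some layer $V_{k-1}$ to $V_k$, and specifies a number of *slots* of each type in period $k$. Parallel arcs are allowed. A solution is a path from $V_0$ to $V_Z$, together with a type-preserving bijection from the units to the slots of that path. Its cost is (2.1).

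**Lemma 3:**
For fixed $K$, an instance of *P1* with $K$ distinct processing times reduces in polynomial time to an instance of *P2* with $K$ types and the same feasible assignments.

Proof :

The units are the jobs, the types are the processing times, and $Z=z+1$. For $0<k<z$, let $V_k$ consist of 0 and all positive numbers $P-(\partial_b-\partial_k)$, where $k<b\le z$ and $P$ is the total length of a set of jobs. There are at most $1+z(N+1)^K$ such numbers, and they include every possible value of $h_k$. Let $V_0=V_z=V_{z+1}=\{0\}$.

A vector in $\{0,\dots,N\}^K$ determines $P_k$ and $B_k$. For $k\le z$, join $h_{k-1}$ to $h_k$ by an arc carrying this vector whenever (4.1) and (4.2) hold for $k$. In period $z+1$, allow every vector. Lemma 1 completes the proof.

Q.E.D.

## 6 A Dynamic Programming Algorithm

**Theorem 2:**
For $0<\varepsilon\le1$, a solution of a feasible instance of *P2* with cost at most $1+8\varepsilon$ times the optimum can be found deterministically. The running time is $(2nZ/\varepsilon)^{O(K^2/\varepsilon)}$ times a polynomial in the input size.

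Sections 6.1 and 6.2 describe the algorithm, and section 6.3 bounds its cost.

### 6.1 Weight classes and short lists

We try as $U$ every positive product of a weight and an integer at most $Z$, and also one positive number smaller than all positive weights. We return the best solution found, measured in the original weights.

Given $U$, put

$$\omega_c=\frac{\varepsilon U}{nZ}(1+\varepsilon)^{c-1};\quad c=1,\dots,L,$$

where $L$ is the least index with $\omega_L\ge U$. Then $L=O(\varepsilon^{-1}\log(2nZ/\varepsilon))$, $n<2^L$ and $Z\le(1+\varepsilon)^{L-1}$.

Replace each weight above $U$ by $\infty$, with the convention $\infty\cdot0=0$. Round every other weight up to the nearest $\omega_c$, and call $c$ its *class*.

If the optimum is positive, consider the trial in which $U$ is the largest cost of one unit in an optimal solution. The rounded optimum is then at most $1+2\varepsilon$ times the original one. If the optimum is zero, consider the smallest $U$. The rounded optimum is then finite, and every solution of finite rounded cost has original cost zero. It therefore suffices to approximate a finite rounded optimum within $(1+\varepsilon)(1+\varepsilon/2)$. From now on all weights are rounded.

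A *list* is a vector $q\in\{0,\dots,n\}^L$ that counts objects by class. Let $\mathrm{len}(y)$ be the number of binary digits of $y$, and $\mathrm{sig}(y)$ the number left after deleting trailing zeros. Both are 0 for $y=0$. With $q_0=0$, define

$$\|q\|=\sum_{c=1}^L\Big(\mathrm{sig}(q_c)+|\mathrm{len}(q_c)-\mathrm{len}(q_{c-1})|\Big).$$

A list is *short* if $\|q\|\le2100KL$. A list can be encoded in $2\|q\|+3L$ bits: for each class, write the change of length in unary with a sign, then $\mathrm{sig}(q_c)$ in unary, then the significant digits. Hence there are $2^{O(KL)}$ short lists, and they can be enumerated.

To *promote* an object is to move it from class $c$ to class $c+1$.

**Lemma 4:**
Let at most $n$ objects have classes, and let $b_1,\dots,b_{L-1}$ be positive integers. There is a random procedure with steps $c=1,\dots,L-1$ such that:

(i) step $c$ promotes only objects currently in class $c$, each with probability at most $2^{-b_c}$ given all earlier steps;

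(ii) the resulting list always satisfies $\|q\|\le2L+3\sum_c(b_c+2)$.

Proof :

Let $y$ objects be in class $c$ at the start of step $c$. If $y<2^{b_c+1}$, do nothing. Otherwise put $u=2^{\mathrm{len}(y)-b_c-2}$, and promote a uniformly random set of $u+(y\bmod u)$ objects. This number is less than $2u\le2^{-b_c}y$, which proves (i).

In the second case $q_c$ is a multiple of $u$. So in both cases $\mathrm{sig}(q_c)\le b_c+2$. Also $\mathrm{sig}(q_L)\le L$.

Next, $\mathrm{len}(q_{c+1})\ge\mathrm{len}(q_c)-(b_c+2)$. In the first case this is trivial. In the second, class $c+1$ receives at least $u$ objects and keeps at least half of what it holds. Thus the decreases in length total at most $\sum_c(b_c+2)$. The increases exceed the decreases by $\mathrm{len}(q_L)\le L$. Adding these bounds gives (ii).

Q.E.D.

This procedure is used only in the analysis.

### 6.2 The detailed algorithm

#### 6.2.1 States

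A state consists of an interval of periods $I=[l,r]$, nodes $v\in V_{l-1}$ and $v'\in V_r$, and the following data for each type:

- two thresholds $\theta^+,\theta^-\in\{0,\omega_1,\dots,\omega_L\}$;
- four short lists, which count *tardy entries*, *early entries*, *tardy exits* and *early exits*;
- a number, at most $n$, of *prepaid entries*.

The *own units* of the state are those with $d_j\in I$, $w_j^+>\theta^+$ and $w_j^->\theta^-$.

Entries stand for units that are due outside $I$ and placed inside it. A tardy entry of class $c$ is treated as a unit due in period $l$, with $w^-=\omega_c$ and $w^+=\infty$. An early entry of class $c$ is due in period $r$, with $w^+=\omega_c$ and $w^-=\infty$. A prepaid entry costs nothing anywhere in $I$.

Exits allow own units to leave $I$. An own unit $j$ may take a tardy exit of class $c$ if $w_j^-\le\omega_c$, at cost $w_j^-(r-d_j)$. It may take an early exit of class $c$ if $w_j^+\le\omega_c$, at cost $w_j^+(d_j-l)$.

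A *realization* of the state is a path from $v$ to $v'$, with a type-preserving bijection from the own units and entries to the slots and exits. Every entry must receive a slot. Slots are charged as in (2.1).

We compute a value $F(\sigma)$ for each state $\sigma$, in order of increasing interval length. For $l=r$, put $F(\sigma)=0$ if a realization exists and $F(\sigma)=\infty$ otherwise. This requires one bipartite matching test per arc.

#### 6.2.2 Combining states

Let $\sigma$ be a state on $[l,r]$ with $l<r$. Consider states $\sigma_1$ on $[l,t]$ and $\sigma_2$ on $[t+1,r]$ that share their node in $V_t$, have the outer nodes of $\sigma$, and have thresholds at least those of $\sigma$. We form an assignment problem.

The *sources* are the entries of $\sigma$, the exits of $\sigma_1$ and $\sigma_2$, and the own units of $\sigma$ that belong to neither $\sigma_1$ nor $\sigma_2$. As a source, a tardy exit of class $c$ is a unit due in the last period of its interval, with $w^-=\omega_c$ and $w^+=\infty$. An early exit is symmetric.

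The *sinks* are the entries of $\sigma_1$ and $\sigma_2$, and the exits of $\sigma$. The *position* of a tardy entry or an early exit is the first period of its interval. The position of an early entry or a tardy exit is the last period.

A source may be matched only to a sink of its type, and an entry of $\sigma$ may not be matched to an exit of $\sigma$. A prepaid source must go to a prepaid sink, at no cost. Any other source, with data $d,w^+,w^-$, may go to:

1. a tardy sink of class $c$ and position $p$, if $d\le p$ and $w^-\le\omega_c$, at cost $w^-(p-d)$;
2. an early sink of class $c$ and position $p$, if $d\ge p$ and $w^+\le\omega_c$, at cost $w^+(d-p)$;
3. a prepaid entry of $\sigma_i$, at a cost equal to the source's largest penalty over the interval of $\sigma_i$.

Let $A(\sigma,\sigma_1,\sigma_2)$ be the minimum cost of a perfect matching, or $\infty$ if there is none. Put

$$F(\sigma)=\min_{t,\sigma_1,\sigma_2}\big\{F(\sigma_1)+F(\sigma_2)+A(\sigma,\sigma_1,\sigma_2)\big\}. \tag{6.1}$$

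**Lemma 5:**
If $F(\sigma)$ is finite, the recursion yields a realization of $\sigma$ of cost at most $F(\sigma)$.

Proof :

This is clear for one period. Otherwise join the two paths, and compose the two bijections with the matching. Entries always receive slots, so the composition has no cycles. Each entry of $\sigma$ reaches a slot. Each own unit reaches a slot or an exit of $\sigma$, and every slot and exit is reached exactly once.

An object that has passed a tardy entry or exit cannot pass an early one afterwards. Along its route the positions and the weights never decrease. Hence it is eligible for any exit it reaches, and the charges along the route add up to at least its true cost. If it reaches a prepaid entry, rule 3 covers the remaining cost wherever it is then placed. The early case is symmetric.

Q.E.D.

#### 6.2.3 Termination

A *final* state has interval $[1,Z]$, zero thresholds, and no entries or exits. Its realizations are solutions of *P2*. The algorithm returns the realization of a final state of least value.

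For each interval and pair of nodes there are $2^{O(K^2L)}$ states. Each triple of states requires one assignment problem. This gives the running time in Theorem 2.

### 6.3 Bound on the cost

Among the optimal solutions of the rounded problem, fix one that minimizes $\sum_j(x_j-d_j)^2$. We build a tree of states that follows this solution. Units are compared only within one type. We give the statements for tardy units; their mirror images hold for early units.

#### 6.3.1 An interchange property

**Lemma 6:**
If $d_j\le x_i<x_j$, then $w_i^-\ge w_j^-$. If also $d_i>d_j$, then $w_i^->w_j^-$.

Proof :

Exchange the slots of $i$ and $j$. Unit $j$ saves $w_j^-(x_j-x_i)$, and unit $i$ pays at most $w_i^-(x_j-x_i)$ more. Optimality gives the first claim. If the two weights are equal, the new solution is also optimal, and the sum of squares falls by $2(x_j-x_i)(d_i-d_j)$. This gives the second claim.

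Q.E.D.

For $I=[l,r]$, let $\theta^-(I)$ be the largest $w_j^-$ among units with $d_j<l$ and $x_j>r$, or 0 if there is none. Define $\theta^+(I)$ symmetrically. These thresholds determine the own units of $I$. They have two properties.

(a) If $d_i$ and $x_i$ both lie in $I$, then $i$ is an own unit of $I$. This is the second claim of Lemma 6 and its mirror image.

(b) If $I'\subseteq I$, the thresholds of $I'$ are at least those of $I$. So every own unit of $I'$ is an own unit of $I$.

#### 6.3.2 Choosing the cuts

A *gap* is a period boundary. It is *inside* an interval if both adjacent periods belong to the interval.

Consider the gap after period $t$. Partition the later periods $k$ into *cells* according to the value of $\lfloor\log_{1+\varepsilon}(k-t)\rfloor$. There are at most $L$ cells. Divide the units with $d_j\le t<x_j$ into *groups* by type, by the class of $w_j^-$, and by the cell of $x_j$.

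By Lemma 6, these units can be ordered within each type so that the cells never decrease and the classes never increase. Each type therefore has at most $2L$ groups.

Give each group four *marks*. Two are placed at the gaps that bound its cell. The other two are placed at the gaps that bound the earliest due period of its members. Each mark carries the class of its group. Including the early groups, a gap has at most $M=16KL$ marks associated with it.

We now split $[1,Z]$ recursively into single periods. Splitting a node at a gap *creates* the marks associated with that gap. At a node $a$ levels further down, these marks have *age* $a$ and *mass* $(3/2)^a$.

To split a node, consider the marks created at its strict ancestors that lie inside it. Cut at a gap that leaves at most half of their mass strictly on each side. If there are no such marks, cut anywhere.

Let $\Phi(I)$ be the mass of these marks at node $I$. Marks at the cut lie inside neither child, so a child $I'$ satisfies

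$$\Phi(I')\le\tfrac32\big(\tfrac12\Phi(I)+M\big).$$

Since $\Phi=0$ at the root, $\Phi\le6M$ throughout the tree.

Call a mark *relevant* to a node if it was created at the parent or is counted in $\Phi$ of the parent. The relevant marks have total mass at most $\frac32\cdot7M$. As $a^2\le4(3/2)^a$, at every node

$$\sum_{\text{relevant marks}}(\text{age})^2\le42M=672KL. \tag{6.2}$$

#### 6.3.3 Routing the units

A unit with $x_j=d_j$ is an own unit of every node containing $d_j$, by (a). It takes its slot at the leaf.

Let $j$ be tardy, and let $J$ be the lowest node containing both $d_j$ and $x_j$. If $J$ is cut after period $t$, then $d_j\le t<x_j$. We speak of the group and the cell of $j$ with respect to this cut. Unit $j$ is an own unit of $J$, and at nodes strictly below $J$ it is represented as follows.

- At each node of which $j$ is an own unit, it is a tardy exit. By (b), these nodes form a possibly empty path descending from the left child of $J$.
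- At each node that contains $x_j$, it is an entry. The entry is prepaid if the node lies within the cell of $j$, and tardy otherwise.

The *route* of $j$ climbs through its exits to $J$, and then descends through its entries to the leaf $x_j$. At that leaf it is prepaid.

**Lemma 7:**
If $j$ is counted in a list at a node $I$ that is $a$ levels below $J$, then a mark of its group is relevant to $I$ and has age $a$.

Proof :

For $a=1$, the marks were created at the parent. Let $a\ge2$, and let $I^*=[l,r]$ be the parent of $I$. Then $l<r$, and $j$ is counted in the corresponding list of $I^*$. It suffices to find a mark of the group inside $I^*$.

Suppose $j$ is an exit. Let $i$ be a member of its group with the earliest due period. Then $d_i\le d_j\le r\le t<x_i$. If $d_i<l$, we would have $\theta^-(I^*)\ge w_i^-=w_j^-$, and $j$ would not be an own unit of $I^*$. Hence $d_i\in I^*$, and one of the two gaps that bound $d_i$ is inside $I^*$.

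Suppose $j$ is a tardy entry. Then $I^*$ meets the cell of $j$ without being contained in it. So one of the two gaps that bound the cell is inside $I^*$.

Q.E.D.

#### 6.3.4 Making the lists short

Each early or tardy unit starts in the class of the weight that it pays. Apply Lemma 4 to all exit lists from the leaves upwards, and then to all entry lists from the root downwards. A unit carries its promotions along its route. Each list records the classes as they stand just after that list has been treated.

At node $I$ use $b_c=5+e_c$. Here $e_c$ is the largest age $a$ of a relevant mark whose class $c'$ satisfies $c'\le c<c'+a$, or 0 if there is none. A mark of age $a$ contributes at most $a^2$ to $\sum_c e_c$. By Lemma 4 and (6.2), every list satisfies

$$\|q\|\le23L+3\cdot672KL\le2100KL.$$

All lists are therefore short. Together with the thresholds and the nodes of the optimal path, they define a state at every node of the tree. The state at the root is final.

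The routes supply the matchings required in (6.1). Indeed, by (a), an own unit of a node that is not an own unit of a child is completed outside the child containing its due period. The same holds for an exit of a child. Each such unit continues as an entry of the other child or as an exit of the node. An entry of the node continues as an entry of one child. Every sink arises exactly once in this way, and classes never decrease along a route. At a leaf, the own units and entries fill the slots and exits exactly.

Let $D_j$ be the total number of promotions of a tardy unit $j$. Its route is charged at a rate of at most $w_j^-(1+\varepsilon)^{D_j}$ per period. The charges run from $d_j$ to a period no later than the end of its cell. This distance is at most $(t-d_j)+(1+\varepsilon)(x_j-t)$. The total charge is therefore at most

$$(1+\varepsilon)^{D_j+1}\,w_j^-(x_j-d_j). \tag{6.3}$$

**Lemma 8:**
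$\Pr[D_j\ge k]\le4^{-k}$ for all $k\ge1$.

Proof :

For each $a\ge1$, the route has at most two lists that lie $a$ levels below $J$. For such a list put $p=2^{-5}$ if $a<k$, and $p=2^{-5-a}$ if $a\ge k$.

Each of the first $k$ promotions starts at most $k-1$ classes above the original class of $j$. By Lemma 7, these classes have $e_c\ge a$ whenever $a\ge k$. By Lemma 4(i), the probability that the first $k$ promotions occur in a prescribed sequence of lists is thus at most the product of the corresponding numbers $p$.

The lists are visited in a fixed order, so such a sequence is determined by a multiset of $k$ lists. The sum of the products over these multisets is the coefficient of $\xi^k$ in $\prod(1-p\xi)^{-1}$, where the product runs over the lists of the route. All coefficients are nonnegative. Evaluating at $\xi=16$ gives

$$\Pr[D_j\ge k]\le16^{-k}\cdot4^{k-1}\prod_{a\ge1}(1-2^{-1-a})^{-2}\le16^{-k}\cdot4^{k-1}\cdot4=4^{-k}.$$

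Q.E.D.

Proof of Theorem 2 :

By Lemma 8,

$$E\big[(1+\varepsilon)^{D_j}\big]=1+\sum_{k\ge1}\varepsilon(1+\varepsilon)^{k-1}\Pr[D_j\ge k]\le1+\varepsilon/2.$$

Sum (6.3) and its mirror image over all units. For some outcome, the matchings cost at most $(1+\varepsilon)(1+\varepsilon/2)$ times the rounded optimum. By (6.1), some final state has at most this value, and Lemma 5 supplies a solution that costs no more. Finally, $(1+\varepsilon)(1+\varepsilon/2)(1+2\varepsilon)\le1+8\varepsilon$.

Q.E.D.

## 7 Approximation Schemes

### 7.1 One machine

**Theorem 3:**
For fixed $K$ and $\varepsilon>0$, instances of *P1* with at most $K$ distinct processing times can be approximated within $1+\varepsilon$ in polynomial time, at speed 1.

Proof :

Combine Lemma 3 with Theorem 2, and build the schedule as in Lemma 1.

Q.E.D.

**Theorem 4:**
For every fixed $\varepsilon>0$ there is a deterministic polynomial-time algorithm with the following property. Given an instance of *P1* with $\max_i t_i\le\min_k\Delta_k$, it returns a schedule at speed $1+\varepsilon$ of cost at most $(1+\varepsilon)\mathrm{OPT}$.

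Proof :

Assume $\varepsilon\le1$, and scale time so that $\min_k\Delta_k=1$. Call job $i$ *small* if $t_i\le\varepsilon$. Round every other processing time up to a power of $1+\varepsilon$. Replace each small job by $n_i=\lceil t_i/g\rceil\le N$ *grains* of length $g=\varepsilon/N$. Each grain has due period $d_i$ and weights $w_i^\pm/n_i$. Give period $k$ the length $(1+3\varepsilon)\Delta_k$. The new instance has at most $N^2$ jobs and $O(\varepsilon^{-1}\log(2/\varepsilon))$ processing times.

Its optimum is at most OPT. To see this, take an optimal schedule and stretch it by $1+\varepsilon$, so that the rounded jobs fit. Then put all grains of a small job in the period of that job. This increases $P_k$ by at most $Ng=\varepsilon$ and decreases $B_k$ by at most $\varepsilon$. By Lemma 1 the assignment is feasible, and its cost is unchanged.

Lemma 3 and Theorem 2 give a solution of the new instance of cost at most $(1+8\varepsilon)\mathrm{OPT}$. Its grains define a fractional assignment of the small jobs with the same cost. In each period, the fractional load is at most the load of the grains.

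Round this assignment by Lemma 2. The cost does not increase, and empty periods stay empty. Each $P_k$ grows by at most $\varepsilon$, and each $B_k$ falls by at most $g\le\varepsilon$. By Lemma 1, the result is feasible with period lengths $(1+5\varepsilon)\Delta_k$, that is, at speed $1+5\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/8$ finishes the proof.

Q.E.D.

### 7.2 Job shops

Now there are $m$ machines, and each job is a chain of at most $\mu$ operations on prescribed machines. The period $x_i$ in (2.1) is the one in which the last operation of job $i$ ends. All periods have length 1.

We use the following theorem of Sevast'janov (1994). A job shop with largest machine load $\Pi$ and longest operation $p$ has a schedule of length at most $\Pi+c(m,\mu)\,p$, and such a schedule can be found in polynomial time. Applying it between the long operations of a schedule is an idea taken from the makespan scheme of Jansen *et al* (2003).

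**Theorem 5:**
Fix $m$, $\mu$, $R$ and $\varepsilon>0$. Suppose that no operation is longer than a period, and that any two operations of the same job differ in length by a factor of at most $R$. Then a schedule at speed $1+\varepsilon$ of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found deterministically in polynomial time.

Proof :

A *pause* inserts time at some instant on all machines. It lengthens the period concerned, and also the time reserved for any operation in progress. Since each operation is run at the end of its reserved time, pauses preserve feasibility and completion periods. Jobs of period $z+1$ can be run entirely after the horizon, so we omit them from the schedules below.

*Rounding.* Let $1/\varepsilon$ be an integer. The *size* $s_i$ of a job is the length of its longest operation. Round the ratio of each operation to $s_i$ up to a power of $1+\varepsilon$. The route and these ratios form the *shape* of the job. The number $Q$ of shapes depends only on $m,\mu,R,\varepsilon$.

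Let $\delta\le\varepsilon/(\mu+1)$ be a positive rational constant, chosen below. A job is *large* if $s_i>\delta$, and its size is then rounded up to a power of $1+\varepsilon$. Every other job is *small*. It is replaced by $\lceil s_i/g\rceil$ grains of the same shape and of size $g=\delta/N$, which share its weights equally. There is now a constant number of unit types, and all operations still have length at most 1.

Give the periods length $\Delta'=(1+\varepsilon)^2+\varepsilon\le5$. The new optimum is at most OPT. Indeed, stretch an optimal schedule by $(1+\varepsilon)^2$. Insert a pause of length $g$ within each operation of a small job, so that its grains fit; these pauses total at most $\mu\delta$. Insert a pause of length $\delta$ at the start of each period, so that all grains of a job end in the same period. Pad each period to length $\Delta'$.

*The network.* All operation times and $\Delta'$ are multiples of $1/(c_0N)$, for a constant $c_0$. Rounding all starting times up to this grid preserves feasibility and completion periods.

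A node of the network records how many started units of each type wait for each operation. It also records the operation in progress on each machine and its remaining time. There are polynomially many such records, and $V_0$ contains only the empty shop. Join two records by an arc with a given slot vector if the shop can pass from one to the other in one period while completing those numbers of units. This is a reachability test of polynomial size on the grid. Period $z+1$ allows every vector, and work unfinished at the end of the horizon is discarded.

Theorem 2 now gives a schedule of large jobs and grains with cost at most $(1+8\varepsilon)\mathrm{OPT}$. It remains to restore the small jobs.

*Exceptional jobs.* For each shape, apply Lemma 2 to assign the small jobs to periods at no greater cost. Call the at most $Q$ removed jobs of each period $k\le z$ *exceptional*.

A grain of the same shape ends in the period of an exceptional job. Place the job's last operation at that instant, for now with length zero. Working backwards, place each earlier operation at the latest instant, no later than its successor, at which its machine is not in the middle of an operation. Each step goes back by at most 1, and never before time 0. So each period receives at most $Q\mu^2$ such operations.

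*Windows.* Let $p_1\ge p_2\ge\cdots$ be the lengths of the operations of large jobs that meet a given period, followed by zeros. Their sum is at most $7m$. Since the harmonic series diverges, for each $\gamma>0$ there is an index $\nu\le\nu_0(\gamma,m)$ with $\nu p_\nu\le\gamma$.

Call the first $\nu-1$ of these operations *fixed*, together with those in progress at either boundary of the period. Cut the period into windows $(y,y']$ at the endpoints of fixed operations and at the exceptional operations. There are at most $\nu(2m+Q\mu^2+2)$ windows. Within a window, each machine either runs one fixed operation throughout or runs no fixed operation. Assign every other operation of a large job to the window in which it ends.

*The other small jobs.* Fix a shape, and let $G_h(y)$ be the total size of its grains whose operation $h$ has ended by time $y$. Then $G_h\ge G_{h+1}$. Let $Y_k$ be the total size of its grains completed in periods $1,\dots,k$.

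By Lemma 2, the nonexceptional jobs of this shape in period $k$ can be given disjoint subintervals of $(Y_{k-1},Y_k]$ of lengths $s_i$. Assign operation $h$ of such a job to the window in which $G_h$ first reaches the right end of its subinterval. The windows of a job follow the order of its operations, and the last one lies in period $k$.

The jobs whose operation $h$ is assigned to $(y,y']$ have total size at most $G_h(y')-G_h(y)+\delta$. There are none if $G_h(y')=G_h(y)$.

*The schedule.* A machine that runs a fixed operation in a window has received no other work there. Any other machine has a load of at most the window length plus $p_\nu+(Q\mu+1)\delta$. The assigned operations have length at most $p_\nu+\delta$, and those of one job are consecutive in its route.

By Sevast'janov's theorem, they can be scheduled after lengthening the window by at most $c_1(p_\nu+\delta)$. Run each exceptional operation in a pause of length $\delta$ at its instant, in route order where instants coincide. All precedence constraints hold, and every job ends in its assigned period.

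Each period has grown by at most $c_2(\gamma+\nu_0\delta)$, where $c_1$ and $c_2$ depend only on $m,\mu,Q$. Choose first $\gamma$ and then $\delta$ so that this is at most $\varepsilon$. Periods of length $(1+\varepsilon)^2+2\varepsilon\le1+5\varepsilon$ now suffice. Replacing $\varepsilon$ by $\varepsilon/8$ completes the proof.

Q.E.D.

## 8 Conclusions

For jobs no longer than a period, the discrete E/T problem cannot be approximated within any exponential factor at speed 1, unless P = NP. At any fixed higher speed, it can be approximated arbitrarily well in polynomial time. No relation between weights, due-dates and processing times is required. The same scheme applies to job shops with fixed numbers of machines and operations, when the operations of each job are of comparable length.

The algorithms are not practical as they stand. The exponent of the running time in Theorem 4 is $O(\varepsilon^{-3}\log^2(2/\varepsilon))$, and we report no computational results.

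Three questions remain open. The first is whether the exponent can be made independent of $\varepsilon$. The second is whether the bound $R$ can be removed from Theorem 5. The third is whether staircases with unequal steps, such as quadratic ones, can be handled; both Lemma 6 and the charging in section 6.2 use equal steps.
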